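# Exact Passivity Conditions for Velocity-Sourced Series Elastic Actuators with Lipschitz Friction, and the Controller Poles for Which a Linear Test Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exact passivity conditions for velocity-sourced impedance control of a series elastic actuator (SEA) assume linear viscous friction. We determine how far they extend. Consider the PI–PI cascade with positive gains, rendering a null impedance or a spring softer than the physical one. Let the parasitic motor torque be any locally Lipschitz function of velocity and angle that is periodic in the angle and zero at the origin. We prove that the SEA is passive *if and only if* this torque is independent of the angle and all its slopes in velocity lie in the damping interval of the linear model. Otherwise, unlimited energy can be extracted. We then classify the pole sets that guarantee such a passage from linear to nonlinear friction, within a class of proper linear controllers with stable friction sensitivity. The guarantee holds exactly when the controller has at most two integrators and no other poles. For every other pole set, we construct a controller that is passive over an arbitrarily wide damping interval and loses passivity under an arbitrarily slight bending of the friction curve.

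## I. Introduction

A robot that touches people must remain stable against dynamics that its designer cannot model. The usual way to obtain this robustness is to make the interaction port passive [1]. For SEAs, a common controller places a PI velocity loop inside a PI torque loop, and closes an impedance loop around both.

Tosun and Patoglu [2] found the exact passivity conditions for this cascade when the motor has linear viscous damping. One of their conditions is an *upper* bound on that damping: with two integrators, additional dissipation in the motor can make the port active. This finding removes the usual reason for leaving nonlinear friction out of the model. If dissipation can harm passivity, then a test on the linear model is not evidently safe for a friction curve that is even slightly bent.

This paper settles that question for memoryless, locally Lipschitz friction. For the controller class of Section III, we prove three results.

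1. If the controller has at most two integrators and no other poles, linear passivity at two damping values implies passivity for every friction curve whose slopes lie between them (Proposition 1).
2. For the PI–PI cascade with positive gains and virtual stiffness $0\le K_d<K$, the slope condition is also necessary, for each individual curve. Any periodic dependence on the motor angle destroys passivity (Proposition 2).
3. For every other pole set, the implication in the first result fails for some controller, by an arbitrarily large factor (Proposition 3).

Section II reviews earlier work and Section III gives the model. Section IV contains the proofs. Section V draws consequences for design, Section VI discusses the scope of the results, and Section VII concludes.

## II. Related Work

Vallery *et al.* [3] and Tagliamonte and Accoto [4] gave sufficient passivity conditions for the cascade. The exact conditions of [2] are the closest predecessor of this paper. Later work treated low-pass filters in the loops [5], compared torque controllers in a common framework [6], and proved that causal control cannot passively render a stiffness above that of the physical spring [7]. The gain conditions in [2]–[6] concern linear motor models.

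For nonlinear friction, Kim *et al.* [8] gave sufficient conditions under which friction observers of large enough gain preserve passivity. Bisoffi *et al.* [9] proved global asymptotic stability for PID position control with Coulomb friction. Neither work characterizes the friction laws for which a given interaction controller is passive.

Our question is a passivity analogue of Kalman's conjecture, which asks whether stability for all linear gains in an interval implies stability for all nonlinearities with slopes in that interval. The conjecture holds up to order three [10] and fails in order four; see [11]. Alli-Oke *et al.* [12] verified a robust version for first-order plants with norm-bounded uncertainty. These results do not cover the cascade, where the loop around the friction has order four even with the end-effector locked.

Our sufficiency proof uses the multiplier method of O'Shea [13] and Zames and Falb [14], and Lemma 3 is their correlation inequality. The new step is an explicit multiplier that reaches both ends of the linear passivity interval. Our counterexamples compare two harmonics, an idea related to the phase limitations of Heath, Carrasco and Zhang [15]. Here the comparison produces a motion that extracts energy.

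## III. System Description

Let $\theta$ and $v=\dot\theta$ be the motor angle and velocity, $\theta_e$ the end-effector angle, and $u$ the commanded torque. The plant is

$$
J\dot v+f(\theta,v)=u+\tau,\qquad \tau=K(\theta_e-\theta),\tag{1}
$$

where $J,K>0$ and $\tau$ is the torque applied by the environment. We make the following assumptions.

- The parasitic torque $f$ is locally Lipschitz and $2\pi$-periodic in $\theta$, with $f(0,0)=0$.
- Sensing and actuation are ideal and the end-effector is massless, as in [2].
- All plant and controller states start at zero. The input $\theta_e$ is locally Lipschitz, with $\theta_e(0)=0$.

If $f$ is independent of $\theta$, we call it a *friction curve*. Its *slopes* are the quotients $(f(v)-f(v'))/(v-v')$ for $v\ne v'$. The *linear model with damping $b$* has $f=bv$.

The SEA is *passive* if

$$
E(T)=\int_0^T\tau\,\dot\theta_e\,dt\ \ge 0
$$

for every solution on every interval $[0,T]$. It is an *energy source* if these integrals are not bounded below. An energy source remains nonpassive even if the definition allows a finite initial store of energy.

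### A. Controller Class

Let $q$ be a monic real polynomial of degree $n$. The class $\mathcal C(q)$ consists of the controllers

$$
u=C_f(\tau-k\theta)-k\theta-C_vv,\qquad C_f=\frac{n_f}{q},\quad C_v=\frac{n_v}{q},\tag{2}
$$

where $k\ge0$ and $n_f,n_v$ are real polynomials of degree at most $n$. We require $D=q+n_f$ to have degree $n$, a positive leading coefficient $a$, and all its roots in the open left half plane. Define

$$
S=\frac1{1+C_f}=\frac qD,\qquad Z_b=S\,(Js+b+C_v),\qquad R_b(\omega)=\operatorname{Re}Z_b(j\omega).
$$

The *friction sensitivity* $S$ maps friction to port torque when the motor motion is prescribed. Both $S$ and $\tilde Z=Z_0-Js/a$ are proper and stable.

### B. Velocity-Sourced Impedance Control

The cascade of [2], with virtual stiffness $K_d$, is

$$
u=\Big(P_m+\frac{I_m}s\Big)\Big[\Big(P_t+\frac{I_t}s\Big)(\tau-K_d\theta_e)-v\Big].\tag{3}
$$

We take the four gains positive and $0\le K_d<K$. Null impedance is the case $K_d=0$. Put

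$$
\rho=1-\frac{K_d}K,\qquad k=\frac{K_d}\rho,\qquad \alpha=P_mI_t+P_tI_m,\qquad \kappa=I_mI_t .
$$

Since $\tau-K_d\theta_e=\rho(\tau-k\theta)$, controller (3) belongs to $\mathcal C(s^2)$, with

$$
D=as^2+\rho\alpha s+\rho\kappa,\qquad a=1+\rho P_mP_t,\qquad C_v=P_m+\frac{I_m-k}{s}.\tag{4}
$$

## IV. Passivity Analysis

### A. Energy Balance

We first express the port energy in terms of the motor velocity, which can then be treated as a free signal.

**Lemma 1.** *For a controller in $\mathcal C(q)$, put $w=\tilde Zv+Sf(\theta,v)$. Then $\tau=k\theta+(J/a)\dot v+w$ and*

$$
E(T)=\frac{\tau(T)^2}{2K}+\frac{k\,\theta(T)^2}2+\frac{J\,v(T)^2}{2a}+\int_0^Tvw\,dt.\tag{5}
$$

*Every smooth $v$ that vanishes near $t=0$ is produced by an admissible input.*

*Proof.* Equations (1) and (2) give $(1+C_f)(\tau-k\theta)=J\dot v+C_vv+f$. Applying $S$ gives the formula for $\tau$. Integrating $\tau\dot\theta_e=\tau\dot\tau/K+\tau v$ gives (5). Conversely, given $v$, define $\tau$ by that formula and take $\theta_e=\theta+\tau/K$. ∎

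Below, $\langle\cdot\rangle$ denotes the mean over a period. A stable transfer function applied to a periodic signal denotes the periodic steady-state response.

**Lemma 2.** *Let $p$ be smooth and $L$-periodic, let $\Theta(t)=\int_0^tp$, and suppose that $f(\Theta,p)$ is $L$-periodic. Define*

$$
w_p=\tilde Zp+Sf(\Theta,p),\qquad \Pi=\langle p\,w_p\rangle .
$$

*Assume that $\langle p\rangle=0$ or that $\tilde Z(0)=S(0)=0$. If $\Pi<0$, the SEA is an energy source.*

*Proof.* Choose a smooth start-up for $v$ on $[0,L]$ that vanishes near $0$, equals $p$ near $L$, and has the same integral as $p$. Continue with $v=p$ until time $ML$, for a large integer $M$. Then $\theta=\Theta$ on $[L,ML]$, and $w-w_p$ decays exponentially there. Hence

$$
\int_0^{ML}vw\,dt=ML\,\Pi+O(1),
$$

where $O(1)$ is uniform in $M$. If $\langle p\rangle=0$, the other terms of (5) are bounded, and the claim follows.

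If $v_0=\langle p\rangle\ne0$, append a fixed smooth transition to the constant velocity $-v_0$, and hold that velocity until $\theta=0$. On this return leg, $f(\theta(t),-v_0)$ is periodic. Thus $w$ converges exponentially to a periodic function, whose mean is zero because $\tilde Z(0)=S(0)=0$. The signals $v$, $f$ and $w$ are bounded uniformly in $M$, so the transition and return add only $O(1)$ to the integral. At the final time, $\theta=0$ and $\tau=w$. Therefore $E=ML\,\Pi+O(1)\to-\infty$. ∎

For a friction curve, extend $v|_{[0,T]}$ by zero to the real line. Let $V$ and $F$ be the Fourier transforms of this signal and of its image under $f$. Causality, $f(0)=0$, and Parseval's identity give

$$
\int_0^Tvw\,dt=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\big[\bar V(Z_0V+SF)\big]d\omega.\tag{6}
$$

We have replaced $\tilde Z$ by $Z_0$ because their difference is imaginary on the imaginary axis. Equations (5) and (6), and Lemma 2 with $p=\cos\omega t$, recover the usual test:

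$$
\text{the linear model with damping }b\text{ is passive}\iff R_b(\omega)\ge0\ \text{ for all }\omega.\tag{7}
$$

### B. Controllers with at Most Two Integrators

**Proposition 1.** *Let $q\in\{1,s,s^2\}$ and take any controller in $\mathcal C(q)$. Suppose that the linear model is passive with damping $b_1$ and with damping $b_2>b_1$. Then the SEA is passive for every friction curve with slopes in $[b_1,b_2]$.*

The proof rests on two lemmas. The first is classical [13], [14], and we include its short proof.

**Lemma 3.** *Let $v$ be bounded, measurable and compactly supported. Let $x=\phi(v)$ and $y=\psi(v)$, where $\phi$ and $\psi$ are continuous, nondecreasing and zero at zero. If $h\ge0$ and $\int h\le1$, then $\int x\,(y-h*y)\,dt\ge0$.*

*Proof.* For $\lambda,\lambda'>0$, the sets $\{x>\lambda\}$ and $\{y>\lambda'\}$ are nested and have finite measure. Translating one of them cannot increase the measure of their intersection. Integration over $\lambda,\lambda'$ gives, for the positive parts and any shift $t_0$,

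$$
\int x_+(t)y_+(t-t_0)\,dt\le\int x_+y_+\,dt .
$$

The same holds for the negative parts. The mixed terms in $x(t)y(t-t_0)$ are nonpositive, and $xy=x_+y_++x_-y_-\ge0$. Hence $\int x(t)y(t-t_0)\,dt\le\int xy\,dt$. Integrate against $h(t_0)$. ∎

Write $\Delta=b_2-b_1$, $Z_i=Z_{b_i}$ and $R_i=R_{b_i}$ for $i=1,2$. On the imaginary axis, put $H=Z_2+\bar Z_1$.

**Lemma 4.** *Under the hypotheses of Proposition 1, there are a constant $\gamma>0$ and a function $h\ge0$ with $\int h\le1$ such that $N=\gamma(1-\hat h)$ satisfies*

$$
|H-N|^2\le4R_1R_2\qquad\text{for all }\omega\ne0,\tag{8}
$$

*where $\hat h$ is the Fourier transform of $h$.*

*Proof. Part I: construction.* By (7), $|D(j\omega)|^2R_i(\omega)$ is a nonnegative even polynomial. Its degree is at most $2n+1$, hence at most $2n$. Spectral factorization gives real polynomials $m_i$ of degree at most $n$ with

$$
|D|^2R_i=|m_i(j\omega)|^2,\qquad m_i(0)\ge0 .
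$$

Since $Z_2-Z_1=\Delta S$,

$$
|m_2|^2-|m_1|^2=\Delta\operatorname{Re}(q\bar D).\tag{9}
$$

If $n\ge1$, evaluating (9) at zero gives $m_1(0)=m_2(0)$. Because $q=s^n$ with $n\le2$, we can therefore write

$$
\frac{m_2-m_1}{q}=\mu+\frac\nu s,\qquad \frac1S=a+\frac{d_1}s+\frac{d_0}{s^2},\tag{10}
$$

with real coefficients, some of which may vanish. The coefficient of $\omega^{2n}$ in (9) is $\Delta a>0$, so $\mu\ne0$. Define

$$
N(s)=\frac{\Delta^2s^2}{\mu^2s^2+\Delta d_1s-\nu^2},\qquad \gamma=\frac{\Delta^2}{\mu^2}.\tag{11}
$$

The roots of the denominator have nonpositive product. It therefore factors as $\mu^2(s+r_1)(s-r_2)$ with $r_1,r_2\ge0$. If $r_1=r_2=0$, take $h=0$. Otherwise,

$$
\frac N\gamma=\frac{r_1}{r_1+r_2}\,\frac s{s+r_1}+\frac{r_2}{r_1+r_2}\,\frac s{s-r_2}.
$$

On the imaginary axis this equals $1-\hat h$ for the probability density

$$
h(t)=\frac1{r_1+r_2}\begin{cases}r_1^2e^{-r_1t},&t>0,\\ r_2^2e^{r_2t},&t<0.\end{cases}
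$$

*Part II: verification.* Fix $\omega\ne0$. We have $H=R_1+R_2+j\Delta\operatorname{Im}S$ and $R_2-R_1=\Delta\operatorname{Re}S$. Consequently,

$$
\Gamma:=|H|^2-4R_1R_2=\Delta^2|S|^2>0 .
$$

Introduce

$$
G=\frac{|m_2-m_1|^2}{|D|^2}+j\Delta\operatorname{Im}S .
$$

Then $H-G=2\operatorname{Re}(m_2\bar m_1)/|D|^2$, so $|H-G|^2\le4R_1R_2$. By (10), $\operatorname{Im}S=|S|^2d_1/\omega$ and

$$
G=|S|^2\Big(\mu^2+\frac{\nu^2}{\omega^2}+j\frac{\Delta d_1}\omega\Big)\ne0 .
$$

Comparison with (11) shows that $N=\Gamma/\bar G=\Gamma G/|G|^2$. Hence

$$
|H-N|^2-4R_1R_2=\frac{\Gamma}{|G|^2}\big(|G|^2-2\operatorname{Re}(\bar HG)+\Gamma\big)
=\frac\Gamma{|G|^2}\big(|H-G|^2-4R_1R_2\big)\le0 .
$$

This proves (8). ∎

*Proof of Proposition 1.* Extend $v|_{[0,T]}$ by zero, and put

$$
x=\frac{b_2v-f(v)}\Delta,\qquad y=\frac{f(v)-b_1v}\Delta .
$$

Both are nondecreasing functions of $v$ that vanish at zero. Moreover, $x+y=v$ and $b_1x+b_2y=f(v)$. In terms of their Fourier transforms $X$ and $Y$, the integrand in (6) is

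$$
\operatorname{Re}\big[(\bar X+\bar Y)(Z_1X+Z_2Y)\big]=R_1|X|^2+R_2|Y|^2+\operatorname{Re}(\bar XHY).
$$

By (8), this is at least

$$
\big(\sqrt{R_1}\,|X|-\sqrt{R_2}\,|Y|\big)^2+\operatorname{Re}(\bar XNY).
$$

Parseval's identity and Lemma 3 now give

$$
\int_0^Tvw\,dt\ \ge\ \gamma\int_{\mathbb R} x\,(y-h*y)\,dt\ \ge\ 0 .
$$

Every term in (5) is thus nonnegative. ∎

### C. Null Impedance and Pure Spring Rendering

For the cascade, (4) gives

$$
S=\frac{s^2}{D},\qquad Z_b=\frac{s\,[Js^2+(P_m+b)s+I_m-k]}{D}.
$$

In particular, $\tilde Z(0)=S(0)=0$. Taking real parts yields

$$
\begin{aligned}
|D|^2R_b&=\rho\big[\alpha(I_m-k)-\kappa(P_m+b)\big]\omega^2+\big[a(P_m+b)-\rho J\alpha\big]\omega^4\\
&=\rho\kappa\,(b_{\max}-b)\,\omega^2+a\,(b-b_{\min})\,\omega^4,
\end{aligned}\tag{12}
$$

where

$$
b_{\min}=\frac{\rho J\alpha}{1+\rho P_mP_t}-P_m,\qquad
b_{\max}=\frac{P_t(I_m-k)}{I_t}-\frac{kP_m}{I_m}.\tag{13}
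$$

The linear model is therefore passive exactly when $b_{\min}\le b\le b_{\max}$. These are the coefficient inequalities of [2], solved for $b$.

**Proposition 2.** *Consider the cascade (3) with positive gains and $0\le K_d<K$. Let $f$ satisfy the assumptions of Section III. The SEA is passive if and only if*

1. *$f$ is independent of $\theta$, and*
2. *every slope of $f$ is at least $b_{\min}$ and at most $b_{\max}$.*

*If either condition fails, the SEA is an energy source.*

*Proof. Sufficiency.* If $b_{\min}<b_{\max}$, apply Proposition 1. If they are equal, $f$ is linear and (7) applies. If $b_{\min}>b_{\max}$, no $f$ meets the conditions. ∎

*Proof. Necessity.* Since $\tilde Z(0)=S(0)=0$, Lemma 2 allows any mean velocity, and $\langle w_p\rangle=0$ for every periodic test.

Suppose first that $f(\cdot,v_0)$ is nonconstant for some $v_0$. By continuity, we may take $v_0\ne0$. Put $L=2\pi/|v_0|$ and $w_0=Sf(v_0t,v_0)$. The function $w_0$ has mean zero. It is not identically zero, since $S(j\omega)\neq0$ for $\omega\ne0$. Choose an $L$-periodic sinusoid $z$ with $\langle zw_0\rangle<0$, and let $p=v_0+\epsilon z$.

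Then $\Theta(t+L)=\Theta(t)\pm2\pi$, so $f(\Theta,p)$ is $L$-periodic. The Lipschitz property gives $w_p=w_0+O(\epsilon)$ uniformly. For small $\epsilon>0$,

$$
\Pi=\epsilon\langle zw_p\rangle=\epsilon\langle zw_0\rangle+O(\epsilon^2)<0 .
$$

Suppose next that $f$ is a friction curve that violates the second condition. Each slope of a locally Lipschitz function is an average of its derivative. Hence there is a point $v_0$ where $b=f'(v_0)$ exists and violates one of the bounds. By (12), $R_b(\omega)<0$ for some $\omega>0$. Take $p=v_0+\epsilon\cos\omega t$. Then $f(p)=f(v_0)+\epsilon b\cos\omega t+o(\epsilon)$ uniformly, so for small $\epsilon>0$,

$$
\Pi=\epsilon\langle w_p\cos\omega t\rangle=\tfrac12\epsilon^2R_b(\omega)+o(\epsilon^2)<0 .
$$

In both cases, Lemma 2 shows that the SEA is an energy source. ∎

**Remarks.**

- For the full interval $[b_1,b_2]=[b_{\min},b_{\max}]$, the multiplier (11) is $N=\Delta s^2/(as^2+\rho\alpha s-\rho\kappa)$. This is $\Delta S$ with the sign of the double-integral gain reversed. It is noncausal and serves only as a certificate.
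- The case $b_{\min}=b=b_{\max}$ is lossless. It counts as passive here, whereas [2] excludes it by also requiring asymptotic stability.
- If exactly one integral gain is zero, the cascade lies in $\mathcal C(s)$ and Proposition 1 still applies. The necessity statement is made only for positive gains.

### D. Controllers with Other Poles

The list of polynomials in Proposition 1 cannot be enlarged, even at the price of a fixed safety factor.

**Proposition 3.** *Let $q$ be any monic real polynomial other than $1$, $s$ and $s^2$. Fix $J,K>0$, $k\ge0$, a nominal damping $b$, and any $\Lambda,\delta>0$. There is a controller in $\mathcal C(q)$, with $n_f$ coprime to $q$, such that*

1. *the linear model is passive for every damping in $[b-\Lambda,b+\Lambda]$, and*
2. *some odd $C^1$ friction curve with slopes in $[b-\delta,b+\delta]$ makes the SEA an energy source.*

We first derive a test that uses two frequencies.

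**Lemma 5.** *Take any controller of the class in Section III-A. The second conclusion of Proposition 3 holds if, for some $\Omega>0$,*

$$
\delta\,|\chi(\Omega)|>40\,\big[R_b(\Omega)+R_b(3\Omega)\big],\qquad
\chi(\Omega):=3\operatorname{Im}S(j\Omega)-\operatorname{Im}S(3j\Omega).\tag{14}
$$

*Proof.* Let $f(v)=bv+\eta(v^3-\tfrac94v)$ for $|v|\le2$, continued by its tangent lines, with $|\eta|=\delta/10$. Its slopes differ from $b$ by at most $39|\eta|/4<\delta$. For $p=\cos\Omega t+\sin3\Omega t$, expansion gives

$$
p^3-\tfrac94p=\tfrac34\sin\Omega t+\tfrac14\cos3\Omega t+(\text{harmonics }5,7,9).
$$

By orthogonality,

$$
\Pi=\tfrac12\big[R_b(\Omega)+R_b(3\Omega)\big]+\tfrac18\eta\,\chi(\Omega).
$$

Choose the sign of $\eta$ so that $\eta\chi\le0$. Then (14) gives $\Pi<0$. Since $\langle p\rangle=0$, Lemma 2 applies. ∎

*Proof of Proposition 3. Part I: the linear interval.* Let $D$ be any polynomial of degree $n$ with positive leading coefficient $a$ and roots in the open left half plane. Write

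$$
\operatorname{Re}\big[q(j\omega)D(-j\omega)\big]=\sum_{i=0}^ne_i\omega^{2i},\qquad
P(\omega)=\Lambda\sum_{i=0}^n|e_i|\,\omega^{2i}.
$$

Consider the linear map $c\mapsto\operatorname{Re}[c(j\omega)D(-j\omega)]$ from real polynomials of degree at most $n$ to even polynomials of degree at most $2n$. If $c$ is in its kernel, then $c(s)D(-s)+c(-s)D(s)=0$. Since $D(s)$ and $D(-s)$ are coprime, $c$ is a constant multiple of $D$, and substitution shows that the constant is zero. Both spaces have dimension $n+1$, so some $c$ is mapped to $P$.

Set

$$
n_f=D-q,\qquad n_v=c+Js\,(D/a-q)-bq .
$$

Both have degree at most $n$, so they define a controller in $\mathcal C(q)$. It satisfies $Z_b=Js/a+c/D$, and hence $R_b=P/|D|^2$. Whenever $|b'-b|\le\Lambda$,

$$
|D|^2R_{b'}=\sum_{i=0}^n\big(\Lambda|e_i|+(b'-b)e_i\big)\omega^{2i}\ge0 .
$$

By (7), the first conclusion holds for every such $D$.

*Part II: the choice of $D$.* For an integer $0\le\ell\le n$, take

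$$
D=(s+\epsilon)^\ell(1+\epsilon s)^{n-\ell}.
$$

For small $\epsilon>0$, this polynomial is coprime to $q$, and therefore so is $n_f$. As $\epsilon\to0$, its coefficients tend to those of $s^\ell$. At each fixed nonzero frequency, $S$ then tends to the Laurent polynomial $S_0=q/s^\ell$. Likewise, $R_b$ tends to $\Lambda A(\omega)$, where $A$ is obtained from $\operatorname{Re}S_0(j\omega)$ by replacing each coefficient with its absolute value. Since (14) is strict, it suffices to verify it in this limit at one fixed $\Omega$.

Suppose that $q$ has a nonzero root. Write $q=s^{n_0}g(s)$ with $g(0)\ne0$ and $n_0<n$, and take $\ell=n_0+1$. Then $S_0$ is $g(0)/s$ plus a polynomial. As $\Omega\to0$, both $A(\Omega)$ and $A(3\Omega)$ stay bounded, while

$$
\chi(\Omega)=-\frac{8\,g(0)}{3\Omega}+O(\Omega).
$$

Thus (14) holds in the limit for a sufficiently small $\Omega$.

Otherwise, $q=s^n$ with $n\ge3$. Take $\ell=n-3$, so that $S_0=s^3$. Then $A=0$ and $\chi(1)=24$, so (14) holds in the limit at $\Omega=1$.

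In either case, fix $\Omega$, take $\epsilon$ small enough, and apply Lemma 5. ∎

## V. Analysis of Rendering Performance

### A. Limits for a Given Friction Curve

Let $b^-$ and $b^+$ be the infimum and supremum of the slopes of a friction curve, and put $\beta^+=P_tI_m^2-b^+I_mI_t$. Rearranging (13), the cascade of Proposition 2 is passive exactly when $b^\pm$ are finite and

$$
J\le\frac{(P_m+b^-)\,[K+(K-K_d)P_mP_t]}{\alpha\,(K-K_d)},\qquad
b^+\le\frac{P_tI_m}{I_t},\qquad
K_d\le\frac{K\beta^+}{\beta^++\alpha K}.\tag{15}
$$

The bounds of [2] thus keep their form. The smallest slope enters the inertia bound, and the largest slope enters the damping and stiffness bounds.

In null impedance rendering, the linear model has low-frequency apparent inertia $1/I_t$. By (15), every passive tuning obeys the lower bound $1/I_t\ge b^+/(P_tI_m)$.

### B. Design Guidelines

For each $0\le K_d<K$, positive gains satisfying (15) exist if and only if the friction curve has bounded slopes. To find them, note that

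$$
b_{\min}\le J\Big(\frac{I_t}{P_t}+\frac{I_m}{P_m}\Big)-P_m .
$$

Fix $P_t>0$ and $I_m>k$. Choose $P_m$ large enough that $J(1+I_m/P_m)-P_m\le b^-$. Then choose $I_t\le P_t$ small enough that $b_{\max}\ge b^+$, which is possible by (13).

Table I evaluates (13) for the two nominal designs in [2], where $J=0.2$, $K=250$ and the viscous damping is $3$, in SI units. Its last column gives the exact passivity condition for the smoothed dry friction law $f(v)=3v+F_c\tanh(v/v_s)$, with $F_c\ge0$ and $v_s>0$.

**Table I. Admissible friction slopes**

| Rendering | $(P_m,P_t,I_m,I_t)$ | $b_{\min}$ | $b_{\max}$ | Passive if and only if |
|---|---|---|---|---|
| Null impedance | $(20,5,10,5)$ | $\approx-19.70$ | $10$ | $F_c/v_s\le7$ |
| Spring, $K_d=50$ | $(20,30,100,5)$ | $\approx-18.97$ | $212.5$ | $F_c/v_s\le209.5$ |

Both lower limits are negative, so both designs tolerate friction curves with moderately falling segments.

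## VI. Discussion

Table II summarizes how far the linear analysis extends.

**Table II. Scope of the linear passivity test**

| Controller | Parasitic torque | Outcome |
|---|---|---|
| Cascade (3) | $bv$ | Exact interval [2] |
| Cascade (3) | Friction curve | The same interval is exact for the slopes |
| Cascade (3) | Angle-dependent | Always an energy source |
| $\mathcal C(q)$, $q\in\{1,s,s^2\}$ | Friction curve | The linear interval always suffices |
| $\mathcal C(q)$, any other $q$ | Friction curve | No fixed fraction of the linear interval always suffices |

For the cascade, a bound on the *size* of the friction torque is not enough. Every sector of positive width contains curves with a slope above $b_{\max}$, so no criterion that uses only such a sector can establish passivity. Similarly, cogging of arbitrarily small amplitude makes the cascade an energy source, although cogging itself is lossless. In both cases, integral action removes all mean resistance to steady motion. The environment can then hold any speed at no mean cost and exploit the behavior of $f$ at that speed.

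The failure in Proposition 3 also occurs in a familiar architecture. Take $K_d=0$, a proportional velocity loop with gain $P_m>0$, and the lead torque controller

$$
C_t=\frac{(a-1)s+a\omega_z-\omega_p}{P_m(s+\omega_p)},\qquad 0<\omega_z<\omega_p,\quad a>\omega_p/\omega_z .
$$

Here $S=(s+\omega_p)/[a(s+\omega_z)]$ and

$$
aR_b=\frac{(P_m+b)(\omega^2+\omega_p\omega_z)+J(\omega_p-\omega_z)\omega^2}{\omega^2+\omega_z^2}.
$$

The linear model is therefore passive for *every* $b\ge0$. As $\omega_z\to0$ at fixed frequency, however, $aR_b\to P_m+b+J\omega_p$ and $a\chi(\Omega)\to-8\omega_p/(3\Omega)$. Fix $0<\delta<b$ and

$$
0<\Omega<\frac{\delta\,\omega_p}{30\,(P_m+b+J\omega_p)} .
$$

Then (14) holds for all sufficiently small $\omega_z$. An odd, strictly increasing friction curve with slopes within $\delta$ of $b$ makes this design an energy source.

Proposition 3 asserts that such controllers exist for each remaining pole set. A particular filtered controller may still tolerate nonlinear friction, but this requires a separate check. Our analysis does not cover discontinuous friction, friction with memory, load-dependent friction, delay or saturation. Loss of passivity also need not cause instability with a particular environment.

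## VII. Conclusion

For the PI–PI cascade with positive gains and $0\le K_d<K$, we have characterized all locally Lipschitz, angle-periodic parasitic torques that preserve passivity. They are the angle-independent curves whose slopes obey the bounds that Tosun and Patoglu derived for viscous damping. Within the controller class studied, this passage from linear damping to nonlinear friction is guaranteed by the poles alone exactly when there are at most two integrators and no other poles.
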